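# Kernel Gradient Discrepancy in High Dimension: Quasi-Polynomial Guarantees for Analytic Ridge Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel gradient discrepancy (KGD), which includes the kernel Stein discrepancy (KSD), is a computable proxy for the gradient of an entropy-regularised objective. For general strongly log-concave targets it can be exponentially small in the dimension while one-dimensional marginals are wrong. We prove that this cannot happen in a large class of dense regression models. The reference is Gaussian, and the loss is built, with bounded derivatives, from $N$ analytic ridge functions on $\mathbb R^d$ whose design matrix has bounded operator norm. Fix an accuracy. If a distribution satisfies checkable moment bounds and its KGD is quasi-polynomially small in $d$ and $N$, then its marginals along the data directions are close, on average, to those of a smooth distribution whose *full* variational gradient is small per dimension. No convexity or sparsity is required. For convex losses satisfying a log-Sobolev condition, including Bayesian logistic regression, these marginals are close on average to those of the minimiser, and quasi-polynomially many exact samples reach the threshold. Continuous-time (Stein) variational gradient descent, with an explicit design-dependent kernel, reaches it with quasi-polynomially many particles.

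*Keywords:* curse of dimension, data augmentation, post-Bayesian, Stein discrepancy

## 1 Introduction

Let $P$ minimise the entropy-regularised objective

$$\mathcal J(Q)=\mathcal L(Q)+\mathrm{KLD}(Q\|Q_0)\tag{1}$$

over distributions on $\mathbb R^d$. A linear loss $\mathcal L$ gives a Bayesian posterior. Nonlinear losses give mean field neural networks and predictively oriented posteriors. Numerical methods return a discrete $Q$, at which $\mathcal J$ is infinite. Chazal et al. (2025) proposed to assess such a $Q$ through the KGD, which tests the gradient of $\mathcal J$ against a reproducing kernel Hilbert space (RKHS). They gave conditions under which it characterises convergence in fixed dimension, and left the dependence on dimension open.

We ask how small the KGD must be before it says anything about $Q$. Since $n$ exact samples have KGD of order $n^{-1/2}$, this is also a question about sample size. General quantitative bounds for the KSD need a threshold at least exponentially small in $d$ (Gorham and Mackey, 2017; Kanagawa et al., 2025). Wasserstein rates for Stein variational gradient descent (SVGD) inherit this cost (Banerjee et al., 2025).

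We show that the threshold $\exp\{-(\log D)^\gamma\}$ suffices for the *analytic ridge losses* of Assumption 1. Here $D$ bounds both the dimension and the number of data, and $\gamma$ depends on the accuracy but not on $D$. The regime of interest is $N\asymp d$, with each datum contributing order one to the loss. Every coordinate may then interact with every other, and $\mathrm{KLD}(P\|Q_0)$ can be of order $d$.

The contributions are as follows:

- Section 2 defines a computable certificate. It consists of a KGD threshold and moment checks, for either the usual inverse multi-quadric kernel or a kernel built from the design.
- Section 3 gives examples and shows that the certificate can be attained. In particular, for logistic regression with a bounded design, continuous-time SVGD with the second kernel recovers the predictive marginals, to any fixed average accuracy, with quasi-polynomially many particles.
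- Section 4 contains the main result. A certified $Q$ has nearly the same marginals along the data directions, on average, as a smooth approximate stationary point of $\mathcal J$. Under convexity and a log-Sobolev inequality this gives control of the error and of the objective gap. Without ridge structure, even a threshold $e^{-cd}$ can fail.

Section 5 discusses related work and limitations. All proofs are in Appendix A.

## 2 Methods

### 2.1 Set-Up and Notation

All distributions on $\mathbb R^d$ have finite second moment, $\|\cdot\|$ is the Euclidean norm, and $W_p$ is the $p$-Wasserstein distance. Let $Z\in\mathbb R^{N\times d}$ have rows $z_1,\dots,z_N$, and put $D=\max\{d,N,8\}$.

**Assumption 1** (Analytic ridge loss). The reference is $Q_0=\mathcal N(0,I_d)$, and

$$\mathcal L(Q)=\sum_{a=1}^N\ell_a(m_a(Q)),\qquad m_a(Q)=\int\sigma_a(z_a\cdot x)\,dQ(x).$$

For some $B\ge1$:

1. $\|Z\|_{\rm op}\le B$.
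2. Each $\sigma_a$ is real on $\mathbb R$ and holomorphic on the strip $|\mathrm{Im}\,t|<1/B$, where $|\sigma_a'|\le B$.
3. Each $\ell_a$ is $C^2$ on an open interval containing $\sigma_a(\mathbb R)$, where $|\ell_a'|,|\ell_a''|\le B$.

Define the distribution $\rho_Q$, its score $b_Q$ and the operator $\mathcal T_Q$ by

$$\rho_Q(x)\propto\exp\Big\{-\tfrac12\|x\|^2-\sum_a\ell_a'(m_a(Q))\,\sigma_a(z_a\cdot x)\Big\},\qquad b_Q=\nabla\log\rho_Q,\qquad\mathcal T_Qv=b_Q\cdot v+\nabla\cdot v.$$

If $Q$ has a positive smooth density $q$, the variational gradient of $\mathcal J$ at $Q$ is $\nabla\log q-b_Q$. Its squared norm is

$$\mathcal I(Q)=\int\|\nabla\log q-b_Q\|^2\,dQ .$$

The natural scale of both $\mathcal I$ and $\mathcal J$ is $D$.

A small point set cannot be close to a smooth high-dimensional law in $W_2$, so we compare marginals:

$$\mathsf W_Z(Q,Q')^2=\frac1D\sum_{a=1}^NW_1\big((z_a\cdot)_\#Q,\ (z_a\cdot)_\#Q'\big)^2 .$$

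This pseudometric controls the root mean square difference in all Lipschitz predictions. Further directions, such as the coordinate axes, can be included as rows with $\ell_a=0$. Assumption 1 gives

$$D\,\mathsf W_Z^2\le B^2W_2^2,\qquad\sup_x\|b_Q-b_{Q'}\|^2\le B^6\sum_a|m_a(Q)-m_a(Q')|^2\le B^8D\,\mathsf W_Z(Q,Q')^2.\tag{2}$$

Some results also use the following.

**Assumption 2.** Each $\ell_a$ is convex. For some $\alpha>0$, every $\rho_Q$ satisfies the log-Sobolev inequality $\mathrm{KLD}(R\|\rho_Q)\le\frac1{2\alpha}\int\|\nabla\log(dR/d\rho_Q)\|^2dR$.

Under Assumptions 1 and 2, $\mathcal J$ has a unique minimiser $P$, and $P=\rho_P$ (Appendix A.7).

### 2.2 A Computable Certificate

For a scalar kernel $k$ with RKHS $\mathcal H_k$, the KGD of Chazal et al. (2025) is

$$\mathrm{KGD}_k(Q)=\sup\Big\{\Big|\int\mathcal T_Qv\,dQ\Big|:\ \|v\|_{\mathcal H_k^d}\le1\Big\}.$$

Its square is an explicit double sum when $Q$ is discrete. For a linear loss it is the KSD. We use two kernels:

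$$k_{\rm IMQ}(x,x')=(1+\|x-x'\|^2)^{-1/2},\qquad k_Z(x,x')=\exp\Big\{-\frac{\|x-x'\|^2}{2D}+\frac1D\sum_a\kappa\big(z_a\cdot(x-x')\big)\Big\},$$

where $\kappa(t)=(1+|t|)e^{-|t|}$. Both are bounded, $C^2$ and translation-invariant.

**Definition 1** (Certificate). A distribution $Q$ with mean $\bar x$ is *$(M,\gamma)$-certified* for $k\in\{k_{\rm IMQ},k_Z\}$ if

$$\mathrm{KGD}_k(Q)\le\exp\{-(\log D)^\gamma\},\qquad\int\|x\|^2dQ\le MD,$$

and, in the case $k=k_{\rm IMQ}$ only,

$$\sum_a\int\exp\big\{(z_a\cdot(x-\bar x))^2/M\big\}\,dQ\le MD.\tag{3}$$

Nothing is assumed about how $Q$ was produced. In particular, it may have been obtained by minimising the KGD.

## 3 Illustrative Applications

### 3.1 Measuring Sample Quality

The bound on $\|Z\|_{\rm op}$ holds with high probability if, for example, $N/d$ is bounded and $Z$ has independent $\mathcal N(0,1/d)$ entries. Our results hold for every design satisfying the bound.

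**Example 1** (Logistic regression). For labels $y_a=\pm1$, take $\ell_a(t)=t$ and $\sigma_a(t)=\log(1+e^{-y_at})$. Then $P$ is the Bayesian posterior. Assumption 1 holds, and Assumption 2 holds with $\alpha=1$ by the Bakry–Émery criterion (Bakry et al., 2014).

**Example 2** (Mean field neural network). Take neurons $\tanh(z\cdot x)$ with fixed outer weights, responses $|y_a|\le1$, and $\ell_a(t)=(\lambda/N)(y_a-t)^2$. Assumption 1 holds whenever $\lambda/N$ is bounded. Assumption 2 holds with $\alpha=1-4(\lambda/N)\|Z\|_{\rm op}^2$ when this is positive. Replacing $\tanh$ by the logistic function gives a predictively oriented posterior for the Brier score.

Accurate samples can be certified at quasi-polynomial cost.

**Proposition 1** (Exact samples are certified). Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. There is $M=M(B,\alpha,\delta)$, and for each $\gamma$ there is $\gamma'=\gamma'(B,\alpha,\delta,\gamma)$, such that the following holds for either kernel. The empirical distribution of $n\ge\exp\{(\log D)^{\gamma'}\}$ independent samples from $P$ is $(M,\gamma)$-certified with probability at least $1-\delta$.

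### 3.2 Variational Gradient Descent

Variational gradient descent (VGD; Wang and Liu, 2019; Chazal et al., 2025) is the particle system

$$\frac{dx_i}{dt}=\frac1n\sum_{j=1}^n\big\{k(x_i,x_j)\,b_{Q_n^t}(x_j)+\nabla_1k(x_j,x_i)\big\},\qquad Q_n^t=\frac1n\sum_i\delta_{x_i(t)}.\tag{4}$$

For a linear loss it is SVGD (Liu and Wang, 2016).

**Proposition 2** (VGD is certified). Let Assumption 1 hold. Run (4) with $k=k_Z$ from independent uniform points in $[-1,1]^d$, and draw $t$ uniformly from $[0,n]$. For $\delta\in(0,1)$ there is $M=M(B,\delta)$, and for each $\gamma$ there is $\gamma'=\gamma'(B,\delta,\gamma)$, such that $Q_n^t$ is $(M,\gamma)$-certified with probability at least $1-\delta$ whenever $n\ge\exp\{(\log D)^{\gamma'}\}$.

Both propositions are proved in Appendix A.8. If Assumption 2 also holds, Theorem 2 below turns Proposition 2 into $\mathsf W_Z(Q_n^t,P)\le\varepsilon$ with probability at least $1-\delta$. The number of particles and the time horizon are quasi-polynomial in $D$ for fixed $B,\alpha,\varepsilon,\delta$.

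## 4 Theoretical Guarantees

### 4.1 Approximate Stationarity

The KGD sees only a heavily smoothed version of the variational gradient. Our main result recovers the whole gradient, after a change to $Q$ that its predictions barely detect.

**Theorem 1** (KGD certifies approximate stationarity). For all $B,M\ge1$ and $\varepsilon>0$ there is $\gamma=\gamma(B,M,\varepsilon)$ with the following property. Let Assumption 1 hold, with any $d$ and $N$, and let $Q$ be $(M,\gamma)$-certified for either kernel. Then there is a distribution $Q'$ with a positive smooth density such that

$$\mathsf W_Z(Q,Q')\le\varepsilon\qquad\text{and}\qquad\mathcal I(Q')\le\varepsilon D.$$

The proof occupies Appendices A.1–A.6 and has three steps.

1. Harmonic measure on a strip gives an *exact* two-block Gibbs sampler for $\rho_Q$. One conditional is a product measure and the other is Gaussian.
2. Suppose a distribution nearly satisfies Stein's identity on low-degree products of coordinates and ridge functions. Then one Gibbs step nearly preserves the expectations of those products. It therefore preserves the hypothesis as well, and can be repeated.
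3. The sampler can dissipate only $O(D)$ relative entropy. Within a bounded number of steps it makes little progress, and at that step the full gradient is small.

Exactness matters in the second step, where errors are multiplied by large powers of $D$.

### 4.2 Convergence Control

An approximate stationary point may be metastable. Assumption 2 excludes this.

**Theorem 2** (KGD controls error and suboptimality). For all $B,M\ge1$ and $\alpha,\varepsilon>0$ there is $\gamma=\gamma(B,M,\alpha,\varepsilon)$ such that, under Assumptions 1 and 2, every $Q$ that is $(M,\gamma)$-certified for either kernel satisfies

$$\mathsf W_Z(Q,P)\le\varepsilon\qquad\text{and}\qquad\mathcal J(\rho_Q)-\mathcal J(P)\le\varepsilon D.$$

The proof is in Appendix A.7.

### 4.3 The Need for Structure

Strong log-concavity alone does not give Theorem 2.

**Proposition 3** (Exponential failure for general targets). Take $Z=I_d$ in the definitions of $\mathsf W_Z$, $k_Z$ and (3). For all large $d$ there are a discrete $Q$ and a loss $\mathcal L(R)=\int U\,dR$, with $U$ convex and $\nabla U$ 1-Lipschitz, such that $Q$ satisfies both moment conditions with $M=8$ and, for both kernels,

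$$\mathrm{KGD}_k(Q)\le e^{-d/2000},\qquad\mathsf W_Z(Q,P)\ge0.04.$$

The proof is in Appendix A.9.

## 5 Discussion

Chazal et al. (2025) identify two weaknesses of the KGD: high dimension and distant modes. For analytic ridge losses, and for averaged marginal errors, Theorem 1 shows that the first costs at most a quasi-polynomial factor. Any remaining failure is shared by the exact gradient norm $\mathcal I$.

**Related Work.** For Gaussian targets, polynomial Stein identities determine the moments (Liu and Wang, 2018). Our argument applies this fact conditionally on latent variables. Sliced discrepancies (Gong et al., 2021) and kernels for sparse graphical models (Zhuo et al., 2018) address high dimension by changing the test functions, and $k_Z$ borrows the idea of slicing. Recent analyses of SVGD use finite-dimensional closure (Balasubramanian et al., 2026) or target-adapted kernels on compact manifolds (Teolis and de Hoop, 2026). We know of no earlier sub-exponential guarantee of marginal accuracy for the KSD or SVGD in dense logistic regression with $N\asymp d$.

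Several ingredients are borrowed. Our Gibbs sampler is of the type introduced by Albert and Chib (1993) and Polson et al. (2013), and its mixing law is closely related to the Pólya–Gamma law. Gibbs dynamics were combined with Stein's method by Bresler and Nagaraj (2019) and Reinert and Ross (2019). Extracting a stationary point from entropy dissipation follows Balasubramanian et al. (2022). Replacing a singular object by a regular one that simple tests cannot distinguish from it is the idea behind dense model theorems (Reingold et al., 2008). Proposition 3 adapts the convex hull argument of Elekes (1986).

**Opportunities and Limitations.** We do not compute $\gamma$, and the proof would give a value far too large for practical use. Whether a threshold $D^{-C(\varepsilon)}$ suffices remains open. The errors are averaged over directions and normalised by $D$, so a small fraction of marginals may be wrong. Trainable outer weights, non-analytic activations and time discretisation of VGD are not covered.

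## Appendix A: Proofs of Theoretical Results

Constants $c,C>0$ depend only on $B$ and, where they appear, $M$ and $\alpha$, unless stated otherwise.

### A.1 Additional Notation

Suppose Theorem 1 fails for some $(B,M,\varepsilon)$ and one of the kernels. Then for each $\gamma\in\mathbb N$ there is an instance $(d,N,\mathcal L,Q)$ that is $(M,\gamma)$-certified but admits no $Q'$. We will construct $Q'$ for all large $\gamma$. In A.1–A.6 every object is a sequence indexed by $\gamma$, and bounds need only hold for large $\gamma$.

We freeze the operator at $Q$. Put $u_a=\ell_a'(m_a(Q))\sigma_a$, $\rho=\rho_Q$, $b=b_Q$ and $\mathcal T=\mathcal T_Q$. Then $|u_a'|\le B^2$ on the strip, and

$$b(x)=-x-\sum_au_a'(z_a\cdot x)z_a,\qquad b(x)\cdot x\le CD-\tfrac12\|x\|^2.\tag{5}$$

Let $\Lambda=\log D>2$. A nonnegative sequence is

- *low* if it is at most $\Lambda^A$ for some constant $A$;
- *moderate* if it is at most $\exp(\Lambda^A)$ for some constant $A$;
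- *negligible* if, for every $A$, it is eventually at most $\exp(-\Lambda^A)$.

Signed sequences are classified by their absolute values. Thus $\mathrm{KGD}_k(Q)$ is negligible. A moderate sequence raised to a low power is moderate, and moderate times negligible is negligible.

**Definition 2.** A function is *simple* if it is a finite linear combination, with moderate sum of absolute coefficients, of products of a low number of factors. Each factor is either a coordinate $x_i$ or a function $g(z_a\cdot x)$. Here $g$ is real on $\mathbb R$, and is holomorphic and bounded by 1 on a strip around $\mathbb R$ whose width is common to all factors and all $\gamma$. A vector field is simple if its components are simple with common bounds.

By Cauchy's estimate, partial derivatives of simple functions are simple. By (5), $\mathcal Tv$ is simple whenever $v$ is.

We use two principles repeatedly.

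**(U)** If a quantity is negligible for every simple function, it is negligible uniformly over any family with common bounds. To see this, choose a near-maximiser for each $\gamma$.

**(A)** Suppose that, for every low integer $j$ above some fixed low sequence, a quantity is bounded by $\Gamma e^{-cj}$ plus a negligible term. If $\Gamma$ is moderate and $\Gamma,c$ do not depend on $j$, the quantity is negligible. To see this, take $j=\lceil\Lambda^A\rceil$ with $A$ large.

**Definition 3.** A distribution $R$ with all moments finite is *pseudo-stationary* if $\int\mathcal Tv\,dR$ is negligible for every simple field $v$.

**Lemma 1.** If $R$ is pseudo-stationary, then $\int\|x\|^2dR\le CD$, and $\int\|x\|^{2r}dR$ is moderate for low $r$.

*Proof.* By (5), $\mathcal T(\|x\|^{2r}x)\le(CD+2r)\|x\|^{2r}-\frac12\|x\|^{2r+2}$. Integrate and induct on $r$, using (U). ∎

The same calculation with $r=0$ gives $\int\|x\|^2d\rho\le CD$.

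### A.2 Polynomial Expansion of a Shift

Let $T_r$ be the Chebyshev polynomial of degree $r$. On $[-1,1]$ we have $|T_r|\le1$ and $|T_r'|\le r^2$. For $|t|>1$ the same bounds hold after multiplication by $(2|t|)^r$. The absolute coefficients of $T_r$ sum to at most $3^r$.

**Lemma 2.** Let $F$ be simple. There are a low integer $p\ge1$, a moderate $\Gamma$ and a constant $c\in(0,1]$, depending only on the bounds for $F$, with the following property. For each low integer $j\ge2$ there is a function $F_j(x,h)$, simple once the coordinates of $h$ are allowed as factors, such that $E=F(x+h)-F_j(x,h)$ satisfies

$$|E|+\|\nabla_xE\|+\|\nabla_hE\|\le\Gamma(1+\|x\|+\|h\|)^p\,e_j(h),$$

where

$$e_j(h)=e^{-cj}+(4\theta)^{pj^3},\qquad\theta=j^{-2}\max_a|z_a\cdot h|.$$

Moreover, suppose a random $h$ satisfies

$$\sum_a\mathbb E|z_a\cdot h|^{2r}\le CD(Cr)^r\quad\text{for all low }r.\tag{6}$$

Then $\mathbb E\,e_j(h)^2\le C'De^{-cj}$ for $j\ge C'p$.

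*Proof.* Constants in this proof may depend on the half-width $\beta\le1$ of the strip for $F$. For a ridge factor $g$, expand

$$g(\eta+t)=\sum_{r\ge0}c_r(\eta)T_r(t/j^2),\qquad c_r(\eta)=\frac{2-\mathbb 1_{r=0}}\pi\int_0^\pi g(\eta+j^2\cos\phi)\cos(r\phi)\,d\phi .$$

Each $c_r$ is holomorphic and bounded by 2 on the strip. For real $\eta$, Bernstein's bound (Trefethen, 2013, Theorem 8.1), applied to $g$ and $g'$, gives $|c_r(\eta)|+|c_r'(\eta)|\le C(1+\beta/(2j^2))^{-r}$.

Define $F_j$ by truncating each such expansion at $r=j^3$, with $\eta=z_a\cdot x$ and $t=z_a\cdot h$, and by replacing each coordinate factor with $x_i+h_i$. It is simple because $j$ is low.

If $\theta\le1$, each truncated factor and its first derivatives are within $Ce^{-cj}$ of the true ones. If $\theta>1$, they are bounded by $Cj^9(2\theta)^{j^3}\le C(4\theta)^{j^3}$. Let $p$ bound the number of factors. Telescoping each product proves the first claim, with $\Gamma$ equal to $DC^p$ times the coefficient sum of $F$.

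Finally, (6) with $r=pj^3$ gives $\mathbb E(4\theta)^{2r}\le CD(16Cp/j)^r$, which proves the second claim. ∎

### A.3 From the KGD to Pseudo-Stationarity

Write $s(x)=\|x\|^2/(2D)$ and $w=e^{-s}$.

**Lemma 3.** For every simple field $v$, $\int\mathcal T(wv)\,dQ$ is negligible.

*Proof.* Consider a kernel $w(x)w(x')\exp k_1(x,x')$, where $k_1$ is a kernel. Since $\exp k_1-k_1^r/r!$ is a kernel, a product $wf_1\cdots f_r$ has RKHS norm at most $\sqrt{r!}\prod_i\|f_i\|_{\mathcal H_{k_1}}$.

*The kernel $k_Z$.* It has this form with $k_1=D^{-1}\{x\cdot x'+\sum_a\kappa(z_a\cdot(x-x'))\}$. Coordinates have $\mathcal H_{k_1}$-norm at most $\sqrt D$. The RKHS of $\kappa$ is the Sobolev space $H^2(\mathbb R)$. Write each ridge factor as $g(t)=(1+t^2)\tilde g(t)$. By Cauchy's estimate, $\tilde g$ has bounded $H^2$ norm, so $\tilde g(z_a\cdot x)$ has $\mathcal H_{k_1}$-norm $O(\sqrt D)$. Hence $wv$ has moderate norm in $\mathcal H_{k_Z}^d$, and the claim follows.

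*The kernel $k_{\rm IMQ}$.* Let $k_0=\exp\{-\|x-x'\|^2/(2D)\}$. We have

$$k_{\rm IMQ}(x,x')=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}e^{-t\|x-x'\|^2}dt.$$

For $1\le2Dt\le1+1/d$, the spectral density of $e^{-t\|x-x'\|^2}$ is at least $e^{-1/2}$ times that of $k_0$. So $k_{\rm IMQ}-cD^{-3/2}k_0$ is a kernel, and $\mathrm{KGD}_{k_0}(Q)$ is negligible. Taking $k_1=x\cdot x'/D$ above proves the claim for polynomial fields of low degree and moderate coefficient sum.

For a general simple $v$, apply Lemma 2 componentwise and put $\tilde v(x)=v_j(\bar x,x-\bar x)$. This is such a polynomial field, since $\|\bar x\|^2\le MD$. As $\sup_xw(x)(1+\|x\|)^{p+1}$ is moderate,

$$|\mathcal T(w(v-\tilde v))(x)|\le\Gamma' e_j(x-\bar x),$$

with $\Gamma'$ moderate and independent of $j$. Condition (3) implies (6) for $h=x-\bar x$ under $Q$. Conclude by (A). ∎

**Lemma 4.** There is a pseudo-stationary $R_0$ with $\mathsf W_Z(Q,R_0)\to0$.

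*Proof.* Let $\pi_r=\int e^{-s}s^r/r!\,dQ\le1$. By (5),

$$\mathcal T(ws^rx)\le ws^r(CD+2r-Ds).$$

Lemma 3 and $D\ge8$ give

$$\pi_{r+1}\le\frac{C+r/4}{r+1}\,\pi_r+\text{negligible},$$

uniformly over $r\le\Lambda^A$, for any fixed $A$. The ratio is at most $0.3$ once $r$ exceeds a constant $r_0$. By induction, $\pi_r\le3^{r_0+1-r}$ for all $r\le\Lambda^A$.

Let $J\le\Lambda^\gamma$ be the largest integer such that this bound holds for all $r\le2J$. Then $J$ eventually exceeds every low sequence. Put

$$\chi_j=e^{-s}\sum_{r\le j}\frac{s^r}{r!},\qquad R_0=\frac{\chi_JQ}{\int\chi_J\,dQ}.$$

All moments of $R_0$ are finite. Markov's inequality for the Poisson distribution gives $\int(1-\chi_J)dQ\le M/(2J)\to0$. By Cauchy–Schwarz,

$$D\,\mathsf W_Z(Q,R_0)^2\le|Q-R_0|(\mathbb R^d)\int\|Zx\|^2\,d(Q+R_0)=o(D).$$

Now let $v$ be simple. Then $|\mathcal Tv|+\|x\|\|v\|\le\Gamma(1+s^p)$ for some moderate $\Gamma$ and low $p$. For low $j$,

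$$\chi_J\mathcal Tv=\mathcal T(\chi_jv)-v\cdot\nabla\chi_j+(\chi_J-\chi_j)\mathcal Tv .$$

The first term has negligible $Q$-integral by Lemma 3. Since $\nabla\chi_j=-e^{-s}s^jx/(j!D)$, the other two contribute at most

$$\Gamma\sum_{r=j}^J\big\{\pi_r+(r+p)^p\pi_{r+p}\big\}\le C\Gamma\,2^{-j}\sum_{r\ge0}\big\{1+(r+p)^p\big\}(2/3)^r .$$

The last sum is moderate and independent of $j$. Conclude by (A). ∎

### A.4 An Exact Gibbs Sampler

Fix $u=u_a$ and put $\beta=1/(2B^2)$. Let $\tau$ be the exit time of a standard Brownian motion from $(-\beta,\beta)$, and let $\varpi$ be the law of $\omega=1/\tau$. We use the classical facts

$$\mathbb P(\omega>t)\le2e^{-\beta^2t/2},\qquad\mathbb Ee^{\lambda^2\tau/2}=1/\cos(\lambda\beta)\quad(0\le\lambda\beta<\pi/2).$$

Define

$$g(y)=\mathrm{Re}\,e^{-u(y+\mathrm i\beta)},\qquad\mathsf K_a(d\omega,dy\,|\,\eta)=e^{u(\eta)}g(y)\sqrt{\tfrac\omega{2\pi}}\,e^{-\omega(y-\eta)^2/2}\,dy\,\varpi(d\omega),$$

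and write $S=\omega(y-\eta)$.

**Lemma 5.** For real $\eta$, $\mathsf K_a(\cdot|\eta)$ is a probability measure under which $\mathbb ES=-u'(\eta)$. For $|\mathrm{Im}\,\eta|\le\beta/4$,

$$\int e^{c(\omega+|S|)}\,d|\mathsf K_a(\cdot|\eta)|\le C.\tag{7}$$

The moments $\int\omega^rS^{r'}d\mathsf K_a(\cdot|\eta)$ are holomorphic inside this strip and bounded by $C\,r!\,r'!\,c^{-r-r'}$.

*Proof.* Since $|u(y+\mathrm i\beta)-u(y)|\le\frac12$, we have $0<g\le e^{1/2}e^{-u}$. Let $\xi$ be a standard normal variable independent of $\tau$. Then

$$\mathbb Ee^{2B^2\sqrt\tau|\xi|}\le2/\cos1.\tag{8}$$

The function $\mathrm{Re}\,e^{-u}$ is harmonic on $|\mathrm{Im}\,t|\le\beta$, and by reflection it equals $g$ on both boundary lines. Evaluate it along a planar Brownian motion started at $\eta$ and stopped at the boundary. This gives a local martingale, and (8) with Doob's inequality shows that it is dominated in $L^2$. Therefore

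$$e^{-u(\eta)}=\mathbb E\,g(\eta+\sqrt\tau\,\xi),$$

which says that $\mathsf K_a(\cdot|\eta)$ has mass one.

For complex $\eta$ in the stated strip, $|e^{u(\eta)}|g(y)\le2e^{B^2|y-\mathrm{Re}\,\eta|}$. So the left side of (7) is at most

$$2\,\mathbb E\exp\big\{B^2\sqrt\tau|\xi|+\beta^2\omega/32+c(2\omega+\sqrt\omega|\xi|)\big\}.$$

For small $c$ this is finite by Cauchy–Schwarz, (8) and the tail bound for $\omega$. The bound (7) gives the moment estimates. With Cauchy's formula and Fubini's theorem, it also gives holomorphy and allows differentiation under the integral. Differentiating the total mass gives $\mathbb E(u'(\eta)+S)=0$. ∎

Given $x$, draw $(\omega_a,y_a)\sim\mathsf K_a(\cdot|z_a\cdot x)$ independently over $a$. Call the collection $Y$ and its law $\mathsf K(\cdot|x)$. Put

$$\zeta_a=\omega_ay_a,\qquad H=I+\sum_a\omega_az_az_a^\top,\qquad\Sigma=H^{-1},\qquad\mu=\Sigma Z^\top\zeta .$$

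In the joint law $\rho(dx)\mathsf K(dY|x)$ the factors $e^{\pm u_a}$ cancel. The conditional law of $x$ given $Y$ is therefore $\mathcal N(\mu,\Sigma)$. Its Stein operator is

$$\mathcal Sv=\nabla_x\cdot v-(Hx-Z^\top\zeta)\cdot v .$$

We have $\nabla_x\log\mathsf K=\sum_a(u_a'+S_a)z_a=-(Hx-Z^\top\zeta)-b$. So if $v(x,Y)$ is a polynomial in $(\omega,\zeta)$ with simple coefficients, then

$$\int\mathcal Sv\,d\mathsf K(\cdot|x)=\mathcal T\bar v(x),\qquad\bar v(x)=\int v(x,Y)\,\mathsf K(dY|x).\tag{9}$$

### A.5 A Gibbs Step Preserves Simple Expectations

In this section $R$ is pseudo-stationary, $X\sim R$, $Y\sim\mathsf K(\cdot|X)$, and $X'\sim\mathcal N(\mu,\Sigma)$ given $(X,Y)$. Note that $\zeta_a=S_a+\omega_a\,z_a\cdot X$ and $\|\Sigma\|_{\rm op}\le1$. By Lemma 1 and (7), the variables $\|X\|,\|\omega\|,\|\zeta\|,\|\mu\|,\|X'\|$ have all moments finite, and their moments of low order are moderate.

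Call a function of $(x,Y)$ *extended simple* if it is simple once $\omega_a$, $\zeta_a$ and the entries of $\Sigma$ are allowed as factors.

**Lemma 6.** For every extended simple field $v$, $\mathbb E\,\mathcal Sv(X,Y)$ is negligible.

*Proof.* Suppose first that $v$ has no factors from $\Sigma$. Substitute $\zeta_a=S_a+\omega_a\,z_a\cdot x$ and use independence over $a$. Lemma 5 shows that $\bar v$ is simple, so (9) proves the claim.

In general we replace $\Sigma$ by a polynomial in $H$. For a low integer $j\ge2$ let

$$\psi(\lambda)=\frac{T_{j^3}\big(1+(1-\lambda)/j^4\big)}{T_{j^3}(1+j^{-4})}.$$

The denominator is at least $\frac12(1+\sqrt2j^{-2})^{j^3}\ge\frac12e^j$. For $\lambda\ge1$, the numerator is at most $\max\{1,2\lambda/j^4\}^{j^3}\le e^{2\lambda/j}$ in absolute value. Since $\psi(0)=1$, the matrix $\tilde\Sigma=(I-\psi(H))H^{-1}$ is a polynomial in $H$. It has low degree and moderate coefficients, and

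$$\|\tilde\Sigma-\Sigma\|_{\rm op}\le2e^{-j}\exp(2\|H\|_{\rm op}/j).$$

Let $\tilde v$ be $v$ with $\tilde\Sigma$ in place of $\Sigma$. By the first case, $\mathbb E\,\mathcal S\tilde v$ is negligible.

The function $\mathcal Sv$ is extended simple, with at most $p$ factors per term for some low $p$. The same substitution turns it into $\mathcal S\tilde v$. Telescoping gives

$$|\mathcal Sv-\mathcal S\tilde v|\le\Gamma e^{-j}\,(1+\|X\|+\|\omega\|+\|\zeta\|)^p\exp(2p\|H\|_{\rm op}/j),$$

with $\Gamma$ moderate and independent of $j$. Since $\|H\|_{\rm op}\le1+B^2\max_a\omega_a$, the bound (7) gives $\mathbb E\exp(4p\|H\|_{\rm op}/j)\le CD$ for $j\ge Cp$. Conclude by Cauchy–Schwarz and (A). ∎

**Lemma 7.**

1. For low $r\ge1$ and all $a$, $\ \mathbb E|z_a\cdot(X-\mu)|^{2r}\le(2B^2r)^r$.
2. For every simple $F$, $\ \mathbb EF(X')-\mathbb EF(X)$ is negligible.
3. The law of $X'$ is pseudo-stationary.

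*Proof.* (1) Put $V=z_a\cdot(x-\mu)$ and $v=V^{2r-1}\Sigma z_a$. Then $v$ is extended simple and

$$\mathcal Sv=(2r-1)(z_a^\top\Sigma z_a)V^{2r-2}-V^{2r}.$$

Lemma 6 and (U) give $\mathbb EV^{2r}\le(2r-1)B^2\,\mathbb EV^{2r-2}+1$. Induct on $r$.

(2) Let $G=\nabla F$. For an independent $\xi\sim\mathcal N(0,I_d)$, put

$$h_t=-(1-t)(x-\mu)+\sqrt{1-t^2}\,\Sigma^{1/2}\xi,\qquad v=\Sigma\int_0^1\mathbb E_\xi\,G(x+h_t)\,dt .$$

This is the Ornstein–Uhlenbeck solution of the Gaussian Stein equation (Barbour, 1990):

$$\mathcal Sv(x,Y)=\mathbb E[F(X')\,|\,Y]-F(x).$$

It remains to show that $\mathbb E\,\mathcal Sv$ is negligible. Apply Lemma 2 to the components of $G$, and set

$$\tilde v=\Sigma\int_0^1\mathbb E_\xi\,G_j(x,h_t)\,dt .$$

By Wick's formula, the $\xi$-expectation of a low-degree monomial in $h_t$ is a low-degree polynomial in $x-\mu$ and $\Sigma$, with moderate coefficient sum. So $\tilde v$ is extended simple, and $\mathbb E\,\mathcal S\tilde v$ is negligible by Lemma 6.

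Since $\nabla_xh_t=-(1-t)I$ and $\Sigma(Hx-Z^\top\zeta)=x-\mu$, Lemma 2 gives

$$|\mathcal S(v-\tilde v)|\le\Gamma(1+\|x-\mu\|)\int_0^1\mathbb E_\xi\big[(1+\|x\|+\|h_t\|)^pe_j(h_t)\big]\,dt,$$

with $\Gamma$ moderate, $p$ low, and both independent of $j$. At $x=X$, part (1) shows that $h_t$ satisfies (6) uniformly in $t$. Conclude by Cauchy–Schwarz and (A).

(3) Apply (2) to $F=\mathcal Tv$ for a simple field $v$. ∎

### A.6 Entropy Dissipation and Proof of Theorem 1

Start from $X_0\sim R_0$, as in Lemma 4. Draw $Y_t\sim\mathsf K(\cdot|X_t)$ and then $X_{t+1}\sim\mathcal N(\mu(Y_t),\Sigma(Y_t))$. Let $R_t$ be the law of $X_t$.

Fix an integer $T$ that does not depend on $\gamma$. By Lemma 7, $R_0,\dots,R_T$ are pseudo-stationary, and their expectations of any simple function differ negligibly. For $t\ge1$, $R_t$ is a Gaussian mixture. Its density is positive, and it is smooth because $\|H\|_{\rm op}$ has all moments.

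**Lemma 8.** For some $t\in\{1,\dots,T\}$,

$$\int\Big\|\nabla\log\frac{dR_t}{d\rho}\Big\|^2dR_t\le CDT^{-2/3},$$

where $C$ does not depend on $T$.

*Proof. Initial entropy.* Let $\nu$ be the $Y$-marginal of $\rho(dx)\mathsf K(dY|x)$, and put $E_t=\mathrm{KLD}(\mathrm{law}(Y_t)\|\nu)$. By Lemma 5,

$$\mathrm{KLD}\big(\mathsf K_a(\cdot|\eta)\,\|\,\mathsf K_a(\cdot|\eta')\big)=u_a(\eta)-u_a(\eta')-u_a'(\eta)(\eta-\eta')+\tfrac12\mathbb E[\omega|\eta]\,(\eta-\eta')^2 .$$

This is at most $C\{1+(\eta-\eta')^2\}$. Joint convexity of the KLD and the second moment bounds for $R_0$ and $\rho$ give $E_0\le CD$.

*Dissipation.* Compare the law of $(X_{t+1},Y_t)$ with $\rho(dx)\mathsf K(dY|x)$. The two have the same conditional law given $Y$, so their KLD is $E_t$. Conditioning on $x$ instead gives

$$E_t=\mathrm{KLD}(R_{t+1}\|\rho)+\Delta_t,\qquad\Delta_t=\mathbb E\,\mathrm{KLD}\big(\mathrm{law}(Y_t|X_{t+1})\,\|\,\mathsf K(\cdot|X_{t+1})\big).$$

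By data processing, $E_{t+1}\le\mathrm{KLD}(R_{t+1}\|\rho)$. Hence $\sum_{t<T}\Delta_t\le CD$. Fix $t<T$ with $\Delta_t\le CD/T$.

*The score.* With $(\omega_a,y_a)$ taken from $Y_t$, put

$$\phi_a(x,Y_t)=\omega_a(y_a-z_a\cdot x)+u_a'(z_a\cdot x),\qquad f_a(x)=\mathbb E[\phi_a(x,Y_t)\,|\,X_{t+1}=x].$$

Differentiating the Gaussian mixture gives

$$\nabla\log\frac{dR_{t+1}}{d\rho}(x)=\mathbb E[-H(x-\mu)\,|\,X_{t+1}=x]-b(x)=\sum_af_a(x)z_a .$$

Its squared norm is at most $B^2\sum_af_a^2$.

Under $\mathsf K(\cdot|x)$ the $\phi_a$ are independent and centred. By (7), $\log\mathbb Ee^{\lambda\phi_a}\le C\lambda^2$ for $|\lambda|\le c$. Apply the Donsker–Varadhan inequality, conditionally on $X_{t+1}=x$, to $\sum_a\lambda_a\phi_a$. Choose $\lambda_a=c'\,\mathrm{sign}(f_a)\min\{|f_a|,1\}$ with $c'$ small. This yields

$$\sum_a\int\min\{f_a^2,|f_a|\}\,dR_{t+1}\le C\Delta_t\le CD/T.$$

To control large values, write

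$$\phi_a(X_{t+1},Y_t)=\omega_a(y_a-z_a\cdot X_t)+\omega_a\,z_a\cdot(X_t-\mu)-\omega_a\,z_a\cdot(X_{t+1}-\mu)+u_a'(z_a\cdot X_{t+1}).$$

Each term has fourth moment at most $C$, by (7), Lemma 7(1) and Cauchy–Schwarz. So $\int f_a^4\,dR_{t+1}\le C$. For $L\ge1$ we have $f^2\le L\min\{f^2,|f|\}+f^4/L^2$. Taking $L=T^{1/3}$ proves the lemma for $R_{t+1}$. ∎

*Proof of Theorem 1.* Choose $T$ with $CT^{-2/3}\le\varepsilon/4$, and let $Q'$ be the distribution given by Lemma 8.

Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz with $f(0)=0$, and let $f_\delta$ be its convolution with $\mathcal N(0,\delta^2)$. Then $|f-f_\delta|\le\delta$. Also $f_\delta(t)/(1+t^2)$ is holomorphic on $|\mathrm{Im}\,t|<\frac12$, with a bound depending only on $\delta$. So the functions $f_\delta(z_a\cdot x)$ are simple, with bounds common to all $f$ and $a$.

Lemma 7(2), (U) and Kantorovich duality now give $\limsup\mathsf W_Z(R_0,Q')\le2\delta$ for every $\delta>0$. Together with Lemma 4, this shows that $\mathsf W_Z(Q,Q')\to0$. Finally, by (2),

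$$\mathcal I(Q')\le2\int\Big\|\nabla\log\frac{dQ'}{d\rho}\Big\|^2dQ'+2B^8D\,\mathsf W_Z(Q,Q')^2\le(\varepsilon/2+o(1))D .$$

Thus $Q'$ has both required properties for large $\gamma$, contradicting the choice of instances in A.1. ∎

### A.7 Proof of Theorem 2

For $\lambda\in[-B,B]^N$, let $\rho^\lambda\propto\exp\{-\sum_a\lambda_a\sigma_a(z_a\cdot x)\}Q_0$. Brouwer's theorem, applied to $\lambda\mapsto(\ell_a'(m_a(\rho^\lambda)))_a$, gives a distribution $P$ with $P=\rho_P$. For any $R$,

$$\mathcal J(R)-\mathcal J(P)=\mathrm{KLD}(R\|P)+\sum_a\big\{\ell_a(m_a(R))-\ell_a(m_a(P))-\ell_a'(m_a(P))(m_a(R)-m_a(P))\big\}.\tag{10}$$

The sum is nonnegative by convexity, so $P$ is the unique minimiser. Linearising $\mathcal L$ at $R$ instead gives $\mathcal J(R)-\mathcal J(P)\le\mathrm{KLD}(R\|\rho_R)$. These two inequalities are due to Nitanda et al. (2022) and Chizat (2022). The log-Sobolev inequality for $P$ implies $\frac\alpha2W_2(R,P)^2\le\mathrm{KLD}(R\|P)$ (Otto and Villani, 2000).

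Apply Theorem 1 with accuracy $\varepsilon'$. Then

$$\tfrac\alpha2W_2(Q',P)^2\le\mathcal J(Q')-\mathcal J(P)\le\mathcal I(Q')/(2\alpha)\le\varepsilon'D/(2\alpha).$$

By (2), $\mathsf W_Z(Q,P)\le\varepsilon'+B\sqrt{\varepsilon'}/\alpha$.

The sum in (10) is at most $\frac12B^5W_2(R,P)^2\le C\,\mathrm{KLD}(R\|P)$. Take $R=\rho_Q$, and use the log-Sobolev inequality and (2):

$$\mathcal J(\rho_Q)-\mathcal J(P)\le C\,\mathrm{KLD}(\rho_Q\|P)\le C\sup_x\|b_Q-b_P\|^2\le CD\,\mathsf W_Z(Q,P)^2 .$$

Choosing $\varepsilon'$ small completes the proof. ∎

### A.8 Proofs of Propositions 1 and 2

Write either kernel as $\varphi(x-x')$. Then $0<\varphi\le e$, $\nabla\varphi(0)=0$ and $|\Delta\varphi(0)|\le CD$.

*Proof of Proposition 1.* Let $Q_n$ be the empirical distribution. The KSD of $Q_n$ with respect to $P$ has mean square

$$\frac1n\int\big\{\varphi(0)\|b_P\|^2-\Delta\varphi(0)\big\}\,dP\le CD/n,$$

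because the off-diagonal terms have mean zero. It differs from $\mathrm{KGD}_k(Q_n)$ by at most $\sqrt e\,\sup_x\|b_{Q_n}-b_P\|$. By (2), this difference has mean square at most $Cn^{-1}\int\|Zx\|^2dP\le CD/n$. Hence $\mathbb E\,\mathrm{KGD}_k(Q_n)^2\le CD/n$. Also $\mathbb E\int\|x\|^2dQ_n\le CD$.

By Jensen's inequality, the left side of (3) is at most

$$\sum_an^{-2}\sum_{i,j}\exp\{(z_a\cdot(x_i-x_j))^2/M\}.$$

By Herbst's argument (Bakry et al., 2014), $z_a\cdot(x_i-x_j)$ is centred and sub-Gaussian with variance proxy $2B^2/\alpha$. So this expression has mean at most $2D$ once $M\ge C$. Three applications of Markov's inequality finish the proof. ∎

*Proof of Proposition 2.* We use the entropy method of Banerjee et al. (2025), as extended by Chazal et al. (2025, proof of Proposition 3). The vector field $\mathbf V$ in (4) is $C^1$ with linear growth. The joint law $p_t$ of the particles therefore has a compactly supported density for all $t$. Put

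$$\Phi(t)=\mathrm{KLD}(p_t\|Q_0^{\otimes n})+n\,\mathbb E\{\mathcal L(Q_n^t)-\mathcal L(\delta_0)\}.$$

Liouville's formula gives $\Phi'=-\mathbb E\{\nabla\cdot\mathbf V+\sum_i\mathbf V_i\cdot b_{Q_n^t}(x_i)\}$. Expanding, $\Phi'=-n\,\mathbb E\,\mathrm{KGD}_k(Q_n^t)^2+\mathbb E\,r_t$, where

$$r_t=\frac1{n^2}\sum_{i,j,a}k(x_i,x_j)\,\ell_a''(m_a(Q_n^t))\,\sigma_a'(z_a\cdot x_i)\,\sigma_a'(z_a\cdot x_j)\|z_a\|^2-\frac{\varphi(0)}n\sum_i(\nabla\cdot b_{Q_n^t})(x_i)-\Delta\varphi(0).$$

Assumption 1 and Cauchy's estimate for $\sigma_a''$ give $|r_t|\le CD$.

Next, $|\mathcal L(R)-\mathcal L(\delta_0)|\le\frac18\int\|x\|^2dR+CD$ for every $R$, so $\Phi(0)\le CnD$. The Donsker–Varadhan inequality gives $\mathrm{KLD}(p_t\|Q_0^{\otimes n})\ge\frac14\mathbb E\sum_i\|x_i\|^2-nd$. Integrating $\Phi'$, we obtain for $t\le n$

$$\frac18\,\mathbb E\int\|x\|^2dQ_n^t+\int_0^t\mathbb E\,\mathrm{KGD}_k(Q_n^{t'})^2\,dt'\le CD .$$

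At a uniform time in $[0,n]$, the second moment therefore has mean at most $CD$, and the squared KGD has mean at most $CD/n$. Apply Markov's inequality. ∎

### A.9 Proof of Proposition 3

Let $Q$ be the empirical distribution of $n=\lfloor e^{d/800}/2\rfloor$ independent draws $x_i$ from $Q_0$. For large $d$, the following hold together with positive probability:

- $\max_i\|x_i\|\le2\sqrt d$, by Gaussian concentration and a union bound;
- $d^{-1}\int\|x\|_1\,dQ\ge0.79$, by the law of large numbers, since $\sqrt{2/\pi}>0.79$;
- for both kernels, the KSD of $Q$ with respect to $Q_0$ is at most $d/\sqrt n\le e^{-d/2000}$, by the mean square bound in A.8;
- condition (3) holds with $M=8$, since its left side has mean at most $\sqrt2\,d$.

Fix such a sample. Let $\Pi$ be the Euclidean projection onto the convex hull of $\{\pm x_i\}$, and put $U(x)=\frac12\|x-\Pi x\|^2$. This function is even and convex. Its gradient $x-\Pi x$ is 1-Lipschitz and vanishes at every $x_i$. Hence $\mathrm{KGD}_k(Q)$ equals the KSD of $Q$ with respect to $Q_0$.

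The target $P\propto e^{-U}Q_0$ is centred and 1-strongly log-concave. So $x\cdot x_i$ is sub-Gaussian under $P$ with variance proxy $4d$. Integration by parts gives

$$2\int\|x\|^2dP=d+\int x\cdot\Pi x\,dP\le d+\int\max_i|x\cdot x_i|\,dP\le d+2\sqrt{2d\log(2n)}\le1.1\,d .$$

Therefore $d^{-1}\int\|x\|_1dP\le\sqrt{0.55}<0.75$. Testing each coordinate marginal against $t\mapsto|t|$ gives $\mathsf W_Z(Q,P)\ge0.04$. ∎
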